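# Post-decision states with known rules and unknown noise: when regret is free of the state space

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The regret bounds of UCRL (Auer and Ortner, 2007) and UCRL2 (Jaksch et al., 2010) grow polynomially with the number $S$ of states of the Markov decision process (MDP). Wan (n.d.) considers MDPs in which an action leads by a known map to one of $Y$ post-decision states, and only then to a random state. With $A$ actions, diameter $D$ and horizon $T$, that report obtains regret $\tilde O(D\sqrt{SYT}+\sqrt{SAT})$. In its motivating examples, inventory control and backgammon, both $S$ and $Y$ can be enormous. These examples have more structure, however. Their rules are known, and their randomness comes from a few sources, such as a demand or a pair of dice. We ask whether this knowledge removes the state space from the regret altogether.

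We study systems of the form
$$\xi_t\sim\mu_{c(y_t)},\qquad r_t=r(y_t,\xi_t,a_t)\in[0,1],\qquad y_{t+1}=f(y_t,\xi_t,a_t).$$
The post-decision state $y_t$ and the noise $\xi_t$ lie in measurable spaces $\mathcal Y$ and $\Xi$. The learner observes the pre-decision state $(y_t,\xi_t)$ and then chooses one of $A\ge2$ actions. The measurable *rules* $f$, $r$ and $c:\mathcal Y\to\{1,\dots,K\}$ are known. The laws $\mu_1,\dots,\mu_K$ of the $K$ *sources* are unknown and arbitrary. We write $Y=|\mathcal Y|$, which may be infinite.

The answer depends on whether the learner can make the system forget its past. Suppose that the bias span is bounded. If the learner knows how to return quickly to a fixed state, then the minimax regret has exponent $2/3$ in $T$, with no condition on $\mathcal Y$ or $\Xi$. Otherwise it can be linear, even with one source and two actions.

### 1.1 Examples

- *Inventory problem*: $y$ records the stock after ordering, together with any outstanding orders and ages of items, and $\xi$ is the demand. Quantities may be real. Then $K=1$, or $K$ is the number of observed demand regimes. Ordering nothing until the system is empty is a natural way to return to a fixed state.
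- *Games with chance*: in Tetris, $y$ is the board after a move and $\xi$ is the next piece. Backgammon also has an opponent, which Corollary 12 allows.
- *Finite models*: Wan's model with known rewards is the case $K=Y$, $c(y)=y$, where $\xi$ is the next state. A tabular MDP is the case $K=Y=SA$.

### 1.2 Main results and contributions

The regret is $\Delta(T)=\sum_{t=1}^T(\rho^*-r_t)$, where $\rho^*$ is the optimal average reward. Bias span, return policies and diameter are defined in Section 1.3. The learner is given $T$ and the bound $H\ge1$ or $D\ge1$ in question. We write $\log$ for the binary logarithm, put $\lambda=\log(2T)$, and use $C,c_0>0$ for absolute constants.

**Theorem 1.** *Let $\mathcal Y$ and $\Xi$ be arbitrary. Suppose that the bias span is at most $H$, and that the learner knows a return policy with expected return time at most $H$. Then the algorithm of Section 2 satisfies, for every $T$ and every initial state,*
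$$\mathbb E\,\Delta(T)\le C\lambda^4\,(H^2K\log A)^{1/3}\,T^{2/3}.$$

**Theorem 2.** *Let $\Xi$ be arbitrary, and assume no return policy. If $2\le Y<\infty$ and the bias span is at most $H$, then the algorithm of Section 2 satisfies*
$$\mathbb E\,\Delta(T)\le C\lambda^4\sqrt{HKT\log Y}.$$
*If instead the diameter is at most $D$, then $\mathbb E\,\Delta(T)\le C\lambda^4D\sqrt{KT\log A}$.*

**Theorem 3.** *Fix $T$, $K$, $A\ge3$, $H\ge4$ and $2^{26}K\le Y\le\infty$. There are rules with at most $Y$ post-decision states, $K$ sources and $A$ actions, one of which is a reset, with the following property. For every learner, some laws give bias span at most $H$ and*
$$\mathbb E\,\Delta(T)\ge\frac{c_0}{\log(2K)}\min\Big\{T,\ \sqrt{HKT\log(Y/K)},\ (H^2K\log A)^{1/3}T^{2/3}\Big\}.$$
*If $D\ge200\log(2K)$, there are also rules with $K$ sources and $A$ actions such that, for every learner, some laws give diameter at most $D$ and $\mathbb E\,\Delta(T)\ge c_0\min\{T,D\sqrt{KT\log A}\}$.*

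**Theorem 4.** *For every $T$ there are rules with one source, two actions and $\log Y\le CT^2\lambda$ with the following property. For every learner, some law makes the system communicating with bias span at most $2$, and $\mathbb E\,\Delta(T)\ge T/4$.*

Under the size conditions of Theorem 3, this determines the minimax regret over all state and noise spaces. Each rate below is capped at $T$ and is tight up to factors polylogarithmic in $T$ and $K$.

| Assumption | Minimax regret |
|---|---|
| diameter at most $D$ | $D\sqrt{KT\log A}$ |
| bias span at most $H$, known return policy with time at most $H$ | $(H^2K\log A)^{1/3}T^{2/3}$ |
| bias span at most $H$ only | $T$ |

In tabular problems the bias span can replace the diameter without changing the rate. Here the two assumptions give different exponents.

None of our bounds has a lower-order term. With known rewards and a known span bound, Theorem 2 gives $\tilde O(\sqrt{HYT})$ in Wan's model and $\tilde O(\sqrt{HSAT})$ for tabular MDPs. Section 5 compares these results with earlier work and credits the techniques that we borrow.

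### 1.3 Preliminaries

Write $\mu_y=\mu_{c(y)}$ and $\mu\phi=\int\phi\,d\mu$. For bounded measurable $u:\mathcal Y\to\mathbb R$, put
$$\Gamma u(y,\xi)=\max_a\{r(y,\xi,a)+u(f(y,\xi,a))\}-u(y),\qquad \bar\Gamma u(y)=\mu_y\Gamma u(y,\cdot).$$
The first action attaining the maximum is called *greedy* for $u$.

**Definition 5.** *The* bias span *is at most $H$ if there are a number $\rho^*$ and a measurable $h:\mathcal Y\to[0,H]$ with $\bar\Gamma h\equiv\rho^*$. A* return policy *with expected return time at most $H$ reaches a fixed, known state $y_0$ from every $y$ in at most $H$ steps in expectation. A* reset *is an action that always leads to $y_0$. The* diameter *is at most $D$ if, for all $y,y'\in\mathcal Y$, some policy reaches $y'$ from $y$ in at most $D$ steps in expectation. That policy may depend on the laws. A system of finite diameter is* communicating.

The number $\rho^*\in[0,1]$ is then the optimal average reward, and the optimal expected reward over $T$ steps is within $H$ of $T\rho^*$. If a policy leads from $y$ to $y'$ in $\tau$ steps with $\mathbb E\tau<\infty$, optional stopping gives
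$$h(y')-h(y)\le\mathbb E\sum_{t=1}^{\tau}(\rho^*-r_t).\tag{1}$$

**Lemma 6.** *If the diameter is at most $D$, then $Y\le2(2D+1)A^{2D}$ and the bias span is at most $D$.*

*Proof.* Fix $y$. For each $y'$, some policy reaches $y'$ within $2D$ steps with probability at least $1/2$. Uniformly random actions therefore do so with probability at least $A^{-2D}/2$. A trajectory of this length visits at most $2D+1$ states, which bounds $Y$.

The optimal $\alpha$-discounted post-decision values satisfy $u_\alpha(y)\ge\mathbb E[\alpha^\tau]u_\alpha(y')\ge u_\alpha(y')-D$. As $\alpha\uparrow1$, take a limit point of $\big((1-\alpha)\min u_\alpha,\ u_\alpha-\min u_\alpha\big)$. Since $\bar\Gamma$ is continuous, this is a pair $(\rho^*,h)$ as required. □

We realize the noise by *tapes* of independent variables $\zeta_{c,i}\sim\mu_c$. The $i$-th visit to a state with label $c$ reads $\zeta_{c,i}$.

## 2 An optimistic algorithm with slow value iteration

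Confidence sets for the laws themselves would cost a power of $|\Xi|$. We estimate only the Bellman errors that planning needs, and each round of planning uses its own block of samples.

The algorithm has a parameter $L=2^q$, $q\ge1$, and runs in one of two modes:

- *Return mode* (Theorem 1): $\mathcal Y_0=\{y_0\}$ and $\Lambda=L\ln(1+KTA)$.
- *Finite mode* (Theorem 2): $\mathcal Y_0=\mathcal Y$ and $\Lambda=\ln Y$.

Put $\varepsilon=4H/L$ and $\iota=2\Lambda+4\ln(2T)$. Until the proof of the theorems we assume
$$K\le T,\qquad L\le T,\qquad 200\,q\varepsilon\le1.\tag{2}$$

### 2.1 Construct confidence bounds

For $0<j<L$, let $\ell(j)$ be the largest power of two dividing $j$, and put $j^-=j-\ell(j)$. Set $\ell(0)=\ell(L)=L$. For $0\le k<L$, let $\mathcal C(k)=\{k,k^-,(k^-)^-,\dots,0\}$. The numbers $\ell(j)$, $j\in\mathcal C(k)$, are distinct and sum to $k+L\le2L$.

Cut the tape of source $c$ into consecutive *batches* $b=(c,n)$, for $n=\frac12,1,2,4,\dots$. Batch $(c,n)$ consists of blocks $B_0,\dots,B_L$ with
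$$|B_j|=\lfloor n\ell(j)/L\rfloor .$$
We call $B_L$ the *holdout* block. A batch has at most $n(q+4)/2$ entries. It is empty for $n=\frac12$ and has at least $2n$ entries otherwise. Hence the number $M$ of batches that fit within the first $T$ entries of the tapes is at most $K\lambda$. The batch *in force* for a source is its last batch that has been read completely.

Planning builds functions $U_0=0,U_1,\dots,U_L$ on $\mathcal Y$ with $U_{k+1}-U_k\in\{0,\varepsilon\}$ pointwise. Put $Z_0=\Gamma U_0$ and $Z_j=\Gamma U_j-\Gamma U_{j^-}$. Then
$$\Gamma U_k=\sum_{j\in\mathcal C(k)}Z_j,\qquad |Z_j|\le\varepsilon\ell(j),\qquad|\Gamma U_k|\le5H\le2\varepsilon L.\tag{3}$$

Let $\psi_a(x)=x+ax^2$. For a state $y$, let $b=(c(y),n)$ be the batch in force. Using its blocks, define
$$\hat\Gamma_k(y)=\frac Ln\sum_{j\in\mathcal C(k)}\sum_{\xi\in B_j}\psi_5\Big(\frac{Z_j(y,\xi)}{\ell(j)}\Big),\qquad
\check\Gamma u(y)=\frac Ln\sum_{\xi\in B_L}\psi_1\Big(\frac{\Gamma u(y,\xi)}{L}\Big).$$
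The upper confidence index for $\bar\Gamma U_k(y)$ is
$$I_k(y)=\hat\Gamma_k(y)+(\theta_b+\iota)L/n.\tag{4}$$
The multiplier $\theta_b$ starts at $1$ and is doubled whenever the holdout estimate shows that it is too small. The quadratic terms serve as variance bonuses, through the following inequality.

**Lemma 7.** *If $|X|\le1/100$ and $a\in\{1,5\}$, then*
$$\mathbb E\,e^{\psi_a(X)}\le e^{\mathbb E\psi_{a+1}(X)}\quad\text{and}\quad\mathbb E\,e^{-\psi_a(X)}\le e^{-\mathbb E\psi_{a-1}(X)}.$$

*Proof.* For $z=\pm\psi_a(X)$ we have $|z|\le1.05|X|$, so $e^z\le1+z+\frac34z^2\le1+z+X^2$. Take expectations and use $1+x\le e^x$. □

> **Input:** the rules, $H$, $T$, $L$ and the mode.
>
> **Initialization:** $\theta_b=1$ for every batch $b$.
>
> **For** each episode **do**
>
> 1. If the current state is not in $\mathcal Y_0$, follow the return policy until it is.
> 2. For each target $g\in\{-\infty\}\cup(\varepsilon\mathbb Z\cap[-1,1])$, in increasing order, run Figure 2 with the batches now in force. Keep the accepted run with the largest target. Set $k\leftarrow L$.
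> 3. **While** $y_t\in G_j$ for some $j<k$, and no batch has been completed since step 2, **do**
>    - replace $k$ by the largest such $j$;
>    - observe $\xi_t$ and play the greedy action for $U_k$.

Figure 1: The learning algorithm. Every observation, including those in step 1, advances a tape.

### 2.2 Find an optimistic policy: slow value iteration

Let $\mathcal N_j$ be the set of states reachable from $\mathcal Y_0$ in at most $j$ steps, when actions are arbitrary and the noise at $y$ is taken from the holdout block in force for $c(y)$. This is a finite set.

> **Input:** a target $g$ and the batches in force.
>
> **Initialization:** $U_0=0$.
>
> **For** $k=0,\dots,L-1$ **do**
>
> 1. For each batch $b=(c,n)$ in force, double $\theta_b$ until $\hat\Gamma_k(y)+\theta_bL/n\ge\check\Gamma U_k(y)$ for all $y\in\mathcal N_L$ with $c(y)=c$.
> 2. Define $I_k$ by (4) with the current multipliers. Set $G_k=\{y\in\mathcal Y:I_k(y)\ge g\}$ and $U_{k+1}=U_k+\varepsilon\mathbf 1_{G_k}$.
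>
> **Accept** if $U_L\ge2H$ on $\mathcal Y_0$.

Figure 2: Slow value iteration. Multipliers are carried over from one run to the next.

The target $-\infty$ is always accepted. We call step 3 of Figure 1 a *sweep* and $k$ its *clock*. A sweep has between $1$ and $L$ steps. Once the multipliers of a run are recorded, $U_k$ can be evaluated at any state by a finite recursion. The running time is polynomial in $Y,A,T$ in finite mode, and exponential in $L$ in return mode.

## 3 Regret analysis

Two kinds of dependence stand in the way of concentration. The current state depends on past samples. The batches in force also depend on the samples, through the actions taken. We show that both dependences have short descriptions.

In finite mode, each state is its own *name*. In return mode, a name is a sequence of at most $L$ pairs, each consisting of a tape position $(c,i)$ with $i\le T$ and an action. It names the state obtained from $y_0$ by applying $f$ with these noise values and actions. In either mode there are at most $e^\Lambda$ names, and each mentions at most $\Lambda$ tape positions. All states of $\mathcal N_L$ are named, and so are all states visited in a sweep.

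For a run of Figure 2, put
$$Q_k(y)=\sum_{j\in\mathcal C(k)}\frac{\mu_yZ_j(y,\cdot)^2}{\ell(j)}.$$

**Lemma 8.** *With probability at least $1-2T^{-2}$, there are numbers $d_b\ge1$ with*
$$\sum_bd_b\le CM(\Lambda+\lambda^2)\tag{5}$$
*such that the following holds. For every run, every $k<L$ and every named state $y$, with $b=(c(y),n)$ the batch in force,*
$$4Q_k(y)-d_bL/n\le\hat\Gamma_k(y)-\bar\Gamma U_k(y)\le6Q_k(y)+d_bL/n,\tag{6}$$
$$\check\Gamma U_k(y)-\bar\Gamma U_k(y)\le4Q_k(y)+d_bL/n,\tag{7}$$
$$\check\Gamma h(y)\ge\rho^*-\iota L/n.\tag{8}$$

The lemma bounds only the sum of the $d_b$. An individual $d_b$ may be much larger than $\iota$, which is why the algorithm needs its multipliers.

*Proof.* A *moment* is a triple $(t,g,k)$ of a time, a target and an iteration. There are at most $T^3$ moments, ordered lexicographically. The *transcript* of an execution lists, for each batch, its completion time and the moments at which its multiplier was doubled. Every summand in $\hat\Gamma_k$ and $\check\Gamma U_k$ has absolute value at most $4\varepsilon$, so $\frac nL(\check\Gamma U_k-\hat\Gamma_k)\le4\varepsilon T$ and $\theta_b\le T$. Each multiplier is thus doubled at most $\log T$ times, and there are at most $\exp(CM\lambda^2)$ transcripts.

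Fix a transcript. For each $(t,g)$, *replay* Figure 2 on the tapes, with the batches and multipliers that the transcript prescribes and with step 1 omitted. In a replay, $U_j$ and $Z_j$ depend only on blocks of index less than $j$. If the fixed transcript is the actual one, each actual run equals its replay.

A *test* for $b=(c,n)$ consists of a moment, the name of a state $y$, and one of the three deviations
$$\tfrac nL\big(\hat\Gamma_k-\bar\Gamma U_k-6Q_k\big)(y),\qquad\tfrac nL\big(\bar\Gamma U_k+4Q_k-\hat\Gamma_k\big)(y),\qquad\tfrac nL\big(\check\Gamma U_k-\bar\Gamma U_k-4Q_k\big)(y).$$
These are computed in the replay, with the blocks of $b$ and the law $\mu_c$, whatever the label of $y$.

Put $X_j=Z_j(y,\cdot)/\ell(j)$ for $j<L$, and $X_L=\Gamma U_k(y,\cdot)/L$. For the three deviations respectively, define
$$\chi_j=\psi_5(X_j)-\mu_c\psi_6(X_j),\qquad\chi_j=\mu_c\psi_4(X_j)-\psi_5(X_j),\qquad\chi_L=\psi_1(X_L)-\mu_c\psi_2(X_L).$$
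In the first two cases $j$ ranges over $\mathcal C(k)$. All other $\chi_j$ are zero. By (2), (3) and Lemma 7, we have $|\chi_j|\le1$ and $\mu_ce^{\chi_j}\le1$. We claim that
$$\text{deviation}\le1+\sum_{j=0}^L\sum_{\xi\in B_j}\chi_j(\xi).\tag{9}$$

A nonempty block has exactly $n\ell(j)/L$ entries. In the first two cases, the terms of the deviation that belong to nonempty blocks therefore equal the double sum. An empty block contributes at most $2\varepsilon\ell(j)n/L$. Its $\ell(j)$ is a power of two below $L/n$, and these powers are distinct, so all empty blocks together contribute at most $2\varepsilon$.

In the third case, Cauchy–Schwarz and (3) give $\mu_c(\Gamma U_k)^2\le2LQ_k$, which proves (9) for $n\ge1$. For $n=\frac12$ the deviation is at most $5H/(2L)\le1$.

Now choose at most one test for each batch. Their names mention at most $M\Lambda$ tape entries in total. Condition on these entries, so that all the named states become fixed. Reveal the remaining entries in this order: block $0$ of every batch, then block $1$ of every batch, and so on up to block $L$. Each $\chi_j$ is determined before the blocks of index $j$ are revealed. Each remaining entry thus contributes a factor $e^{\chi_j(\xi)}$ with conditional mean at most $1$. Each conditioned entry contributes a factor at most $e$. By (9),
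$$\mathbb E\exp(\text{sum of the chosen deviations})\le e^{M+M\Lambda}.$$
There are at most $(1+3T^3e^\Lambda)^M$ choices of tests. Apply Markov's inequality and a union bound over choices and transcripts. With probability at least $1-T^{-2}$, every such sum is at most $CM(\Lambda+\lambda^2)$. Let $d_b$ be the maximum of $1$ and all deviations of $b$ under the actual transcript. This gives (5), (6) and (7).

For $n=\frac12$, inequality (8) is trivial. Otherwise fix a batch $(c,n)$ and a name, and condition on the entries that the name mentions. With $X=\Gamma h(y,\cdot)/L$, Lemma 7 gives
$$\mathbb E\exp\sum_{\xi\in B_L}\big(\mu_cX-\psi_1(X(\xi))\big)\le e^\Lambda .$$
If $c(y)=c$, the exponent equals $\frac nL(\rho^*-\check\Gamma h(y))$. So (8) fails somewhere with probability at most $Me^{2\Lambda-\iota}\le T^{-2}$. □

Call the event of Lemma 8 *good*. On this event, (6) and (7) give $\check\Gamma U_k-\hat\Gamma_k\le2d_bL/n$ on $\mathcal N_L$, so $\theta_b\le4d_b$ at all times. With
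$$e(y)=(5d_b+\iota)L/n,$$
every named state satisfies, for all $j<L$,
$$\bar\Gamma U_j(y)-e(y)\le I_j(y)\le\bar\Gamma U_j(y)+6Q_j(y)+e(y).\tag{10}$$

**Lemma 9.** *On the good event, the target kept in each episode satisfies $g\ge\rho^*-3\varepsilon$.*

*Proof.* It suffices to show that every target $g\le\rho^*-2\varepsilon$ is accepted. We prove by induction on $k$ that
$$U_k(y)\ge\varepsilon k+h(y)-H\qquad\text{for all }y\in\mathcal N_{L-k}.\tag{11}$$
This is clear for $k=0$. Let $y\in\mathcal N_{L-k-1}$. If the slack in (11) is at least $\varepsilon$ at $y$, the inductive step is immediate.

Otherwise, consider any $\xi$ in the holdout block. All successors $f(y,\xi,a)$ lie in $\mathcal N_{L-k}$, so $\Gamma U_k(y,\xi)\ge\Gamma h(y,\xi)-\varepsilon$. The map $x\mapsto x+x^2/L$ has slope in $[0,2]$ on the relevant range. Step 1 of Figure 2 and (8) then give
$$I_k(y)\ge\check\Gamma U_k(y)+\iota L/n\ge\check\Gamma h(y)-2\varepsilon+\iota L/n\ge\rho^*-2\varepsilon\ge g.$$
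Thus $y\in G_k$, which completes the induction. For $k=L$, (11) gives $U_L\ge3H$ on $\mathcal Y_0$. □

Next we absorb the variance term $Q_k$ into a potential. For $0\le k<L$ and $0\le i\le q$, put
$$k[i]=2^i\lfloor k/2^i\rfloor,\qquad x_i(k,y)=U_k(y)-U_{k[i]}(y)\in[0,\varepsilon2^i],$$
and define
$$\Psi_k(y)=\sum_{i=1}^q2^{-i}x_i(k,y)^2,\qquad\Phi_k=U_k+72\Psi_k.$$
Since $\Psi_k\le2\varepsilon^2L=8\varepsilon H$, we have $U_k\le\Phi_k\le8H$. Moreover, $\Phi_k(y)=0$ whenever $U_k(y)=0$.

**Lemma 10.** *Consider the run kept in an episode.*

*(i) If $k'$ is the largest $j<k$ with $y\in G_j$, then $\Phi_k(y)\le\Phi_{k'}(y)+2\varepsilon$.*

*(ii) Let $y\in G_k$ be named. Let $r=r(\xi)$ and $y'=y'(\xi)$ be the reward and successor under the greedy action for $U_k$. On the good event,*
$$\mu_y[r+\Phi_k(y')]-\Phi_k(y)\ge\rho^*-447q\varepsilon-3e(y).$$

*Proof.* (i) We have $U_j(y)=U_{k'}(y)+\varepsilon$ for $k'<j\le k$. If $k[i]>k'$, then $x_i(k,y)=0$. Otherwise $k[i]=k'[i]$ and $x_i(k,y)=x_i(k',y)+\varepsilon$. In both cases $x_i(k,y)^2-x_i(k',y)^2\le2\varepsilon^22^i$. Hence $\Phi_k(y)-\Phi_{k'}(y)\le\varepsilon+144q\varepsilon^2\le2\varepsilon$.

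(ii) Write $e=e(y)$ and $Q=Q_k(y)$. We first show that
$$\bar\Gamma U_j(y)\le2+e\qquad\text{for all }j<L.\tag{12}$$
This holds for $j=0$. If $y\in G_j$, then $U_{j+1}-U_j$ is maximal at $y$, so $\bar\Gamma U_{j+1}(y)\le\bar\Gamma U_j(y)$. If $y\notin G_j$, then (10) gives
$$\bar\Gamma U_{j+1}(y)\le\bar\Gamma U_j(y)+\varepsilon<g+e+\varepsilon\le2+e.$$
This proves (12). Since $y\in G_k$, (10) also gives
$$\bar\Gamma U_k(y)\ge g-6Q-e.\tag{13}$$

Put $W_i=\Gamma U_k(y,\cdot)-\Gamma U_{k[i]}(y,\cdot)$, so that $W_0=0$. Each nonzero $j\in\mathcal C(k)$ has $j=k[i]$ and $j^-=k[i+1]$, where $\ell(j)=2^i$. Thus $Z_j(y,\cdot)=W_{i+1}-W_i$. Using $(a-b)^2\le2a^2+2b^2$ and $Z_0^2/L\le\varepsilon$, we obtain
$$Q\le\varepsilon+6\sum_{i=1}^q2^{-i}\mu_yW_i^2.\tag{14}$$

Next,
$$W_i+x_i(k,y)=\max_a\{r+U_k\circ f\}-\max_a\{r+U_{k[i]}\circ f\}\in[0,\,x_i(k,y')].$$
The lower bound holds because $U_k\ge U_{k[i]}$. For the upper bound, use the greedy action for $U_k$ in both maxima. Squaring gives
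$$W_i^2\le x_i(k,y')^2-x_i(k,y)^2-2x_i(k,y)W_i.$$
By (12), (13) and $g\ge-1$, we have $-\mu_yW_i\le3+2e+6Q$. Put $\partial=\mu_y\Psi_k(y')-\Psi_k(y)$. Since $0\le2^{-i}x_i(k,y)\le\varepsilon$, inequality (14) becomes
$$Q\le\varepsilon+6\partial+12q\varepsilon(3+2e+6Q).$$
By (2), this implies $Q\le12\partial+74q\varepsilon+e/4$. Substituting in (13),
$$\bar\Gamma U_k(y)+72\partial\ge g-444q\varepsilon-3e.$$
The left side equals $\mu_y[r+\Phi_k(y')]-\Phi_k(y)$. Lemma 9 finishes the proof. □

**Proposition 11.** *Under (2), in either mode,*
$$\mathbb E\,\Delta(T)\le C\lambda\Big(\frac{HT}L+\lambda KL(\Lambda+\lambda^2)\Big).$$

*Proof.* Let $\mathcal T$ be the set of times up to $T$ that are spent in sweeps, and let $N$ be the number of sweeps. At most $N+1$ returns are started, each with conditional expected length at most $H$. The times outside $\mathcal T$ therefore cost at most $H(\mathbb EN+1)$ in expectation.

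For $t\in\mathcal T$, let $\Phi^t$ be the potential $\Phi_k$ for the current run and clock. With $r$ and $y'$ as in Lemma 10, put
$$\beta_t=\rho^*-\mu_{y_t}[r+\Phi^t(y')]+\Phi^t(y_t)\le8H+1.$$
The function $\Phi^t$ and the event $\{t\in\mathcal T\}$ are determined before $\xi_t$ is drawn. Hence
$$\mathbb E\sum_{t\in\mathcal T}(\rho^*-r_t)=\mathbb E\sum_{t\in\mathcal T}\beta_t+\mathbb E\sum_{t\in\mathcal T}\big(\Phi^t(y_{t+1})-\Phi^t(y_t)\big).\tag{15}$$

Within a sweep, the last sum telescopes up to $2\varepsilon$ per step, by Lemma 10(i). A sweep starts in $\mathcal Y_0$ with potential at least $2H-\varepsilon\ge H$. If it ends because no earlier clock is available, its final potential is $0$. Otherwise it is interrupted by a completed batch or by the horizon. This happens at most $M+1$ times, with final potential at most $8H$. The last sum in (15) is therefore at most
$$2\varepsilon T-HN+8H(M+1).$$
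The term $-HN$ pays for all but one of the returns.

On the good event, Lemma 10(ii) gives $\beta_t\le447q\varepsilon+3e(y_t)$. While $(c,n)$ is in force, each visit to label $c$ reads an entry of batch $(c,2n)$. There are thus at most $n(q+4)$ such visits. By (5),
$$\sum_{t\in\mathcal T}e(y_t)\le(q+4)L\sum_b(5d_b+\iota)\le CqLM(\Lambda+\lambda^2).$$
The complement of the good event contributes at most $2T^{-2}\cdot T(8H+1)\le C$. Adding these terms and using $q\le\lambda$, $M\le K\lambda$ and $H\le L$ proves the bound. □

*Proof of Theorems 1 and 2.* Let $\mathcal R$ be $(H^2K\log A)^{1/3}T^{2/3}$ in return mode and $\sqrt{HKT\log Y}$ in finite mode. We may assume $\mathcal R<T$, so that $H,K<T$. Let $L$ be the largest power of two not exceeding $HT/\mathcal R$. Then $L\le T$ and $HT/L\le2\mathcal R$.

If $L=1$ or $200q\varepsilon>1$, then $T\le C\lambda\mathcal R$ and any actions will do. Otherwise (2) holds. In return mode, $\Lambda\le CL\lambda\log A$ and $KL^2\log A\le\mathcal R$. In finite mode, $KL\log Y\le\mathcal R$. In both cases Proposition 11 gives $\mathbb E\,\Delta(T)\le C\lambda^4\mathcal R$.

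The diameter bound follows from Lemma 6, which gives $H=D$ and $\log Y\le CD\log A$. □

The argument also covers an opponent. Suppose that after each action an arbitrary opponent, who sees the history, makes one of at most $A$ moves $a'$, on which $r$ and $f$ also depend. Replace $\max_a$ by $\max_a\min_{a'}$ in the definition of $\Gamma$, so that $\rho^*$ is the value of the game. A return policy must now work against every opponent.

**Corollary 12.** *In this game, under the assumptions of Theorem 1, a learner can ensure $\mathbb E\,\Delta(T)\le C\lambda^4(H^4K\log A)^{1/3}T^{2/3}$. If $2\le Y<\infty$ and the bias span is at most $H$, it can ensure $\mathbb E\,\Delta(T)\le C\lambda^4H\sqrt{KT\log Y}$ without a return policy.*

*Proof.* Let names and the sets $\mathcal N_j$ include the moves of both players. This replaces $A$ by $A^2$ in $\Lambda$. Lemmas 8 and 9 use only that $\Gamma u(y,\xi)+u(y)$ is monotone in $u$, commutes with adding constants, and lies in $[0,1]$ for $u=0$. They therefore still hold.

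Replace Lemma 10 by the choice $\Phi_k=U_k$ and the bound $Q_k\le2\varepsilon^2L=8\varepsilon H$ from (3). The greedy action ensures $r_t+U_k(y_{t+1})-U_k(y_t)\ge\Gamma U_k(y_t,\xi_t)$. So (15) holds as an upper bound with $\beta_t=\rho^*-\bar\Gamma U_k(y_t)$. On the good event, (10) and Lemma 9 give $\beta_t\le C\varepsilon H+e(y_t)$. Proposition 11 follows with $H^2T/L$ in place of $HT/L$. Choose $L$ as above, with $H^2$ in place of $H$. □

## 4 Lower bounds

The exponent $2/3$ comes from deep trees. If the gain at stake is $\gamma$, a path of length $H/\gamma$ with nearly optimal rewards adds only $O(H)$ to the bias span. Such paths can lead to exponentially many alternatives.

**Lemma 13.** *Let $A\ge3$, $H\ge4$, let $J\ge2^{24}$ be an integer, and put $m=\lceil\log_{A-1}(KJ)\rceil$. There are rules with $K$ sources, $A$ actions including a reset, and at most $4KJ$ states with the following property. For every learner, some laws give bias span at most $H$, diameter at most $1+m+H/2$, and*
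$$\mathbb E\,\Delta(T)\ge c_0\min\{T,\ HT/m,\ \sqrt{HKT\log J}\}.$$

*Proof.* Take a tree with $\lceil KJ/(A-1)^i\rceil$ nodes at depth $m-i$, in which each internal node has between $1$ and $A-1$ children. It has $KJ$ leaves and at most $2KJ$ internal nodes. Each leaf $z$ has a companion state $z^+$. Give each label to $J$ leaves and their companions, and give label $1$ to the internal nodes. The system starts at the root.

The reset has reward $0$ and leads to the root. At an internal node, the other actions have reward $1/2$ and select a child. The noise consists of a bit $\xi(z)$ for each leaf and one further bit $\xi(\downarrow)$. At $z$, the other actions have reward $0$ and lead to $z^+$ if $\xi(z)=1$, and to $z$ otherwise. At $z^+$, they have reward $1$ and lead to $z$ if $\xi(\downarrow)=1$, and to $z^+$ otherwise.

Put
$$p=\frac2H,\qquad n=\Big\lceil\frac{100T}K\Big\rceil,\qquad\gamma=\min\Big\{1,\ \frac1{pm},\ \sqrt{\frac{\ln J}{4np}}\Big\}.$$
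Under $\mathbb P_0$, all bits of all sources are independent with mean $p$. Under $\mathbb P_z$, the bit $\xi(z)$ of source $c(z)$ has mean $(1+\gamma)p$ instead.

Let $u=1/(2p)$ on the companions and $u=0$ elsewhere. Under $\mathbb P_z$, direct calculation gives $\bar\Gamma u(y)=\frac12+\frac\gamma2\mathbf 1\{y=z\}$. Staying in $\{z,z^+\}$ has gain $(1+\gamma)/(2+\gamma)$. Hence $\frac12+\frac\gamma6\le\rho^*\le\frac12+\frac\gamma2$.

Any state is reached by a reset, at most $m$ steps down the tree, and an expected wait of at most $1/p$. This bounds the diameter. By (1), the bias span is at most $1+m\gamma/2+1/p\le H$.

Let $N_z$ count the visits to $z$ up to time $T$. Telescoping $u$ gives
$$\mathbb E_z\Delta(T)\ge\gamma\,(T/6-\mathbb E_zN_z/2).\tag{16}$$
Let $E_c$ be the event that source $c$ is read more than $n$ times, and let $E'_z=\{N_z\ge T/8\}\setminus E_{c(z)}$. For $c=c(z)$, both events are determined by the learner's randomness, the other tapes, and the first $n$ entries of tape $c$. On these variables, the likelihood ratios $d\mathbb P_z/d\mathbb P_0$ of the $J$ leaves with label $c$ are independent under $\mathbb P_0$. Each has mean $1$ and second moment
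$$\big(1+\gamma^2p/(1-p)\big)^n\le e^{2n\gamma^2p}\le\sqrt J.$$
Their average therefore has variance at most $J^{-1/2}$. Also $\sum_c\mathbb P_0(E_c)\le T/n$ and $\sum_z\mathbb P_0(E'_z)\le8$. By Cauchy–Schwarz,
$$\frac1{KJ}\sum_z\mathbb P_z(E_{c(z)})\le\frac1{100}+J^{-1/4},\qquad\frac1{KJ}\sum_z\mathbb P_z(E'_z)\le J^{1/4}\sqrt{\frac8{KJ}}.$$
The two bounds sum to less than $1/8$. So some $z$ has $\mathbb E_zN_z\le T/4$, and (16) gives regret at least $\gamma T/24$. Finally, use $n\le101\max\{1,T/K\}$ in the definition of $\gamma$. □

*Proof of Theorem 3.* Put $x=(HT/(K\log A))^{1/3}$, so that
$$HT/x=\sqrt{HKTx\log A}=(H^2K\log A)^{1/3}T^{2/3}.$$
Apply Lemma 13 with $J=\min\{\lfloor Y/(4K)\rfloor,\ 2^{24}A^{\lceil x\rceil}\}$. Then $m\le C\lceil x\rceil\log(2K)$ and $\log J\ge c_0\min\{\log(Y/K),\,x\log A\}$, which gives the first bound.

For the second, take $H=D$ and $J=\lfloor(A-1)^{\lfloor D/4\rfloor}/K\rfloor$. The condition on $D$ gives $J\ge2^{24}$ and $\log J\ge c_0D\log A$. Also $m\le D/4$, so the diameter is at most $D$. □

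Without a return policy, the system can store everything that the learner has seen. It can then always ask a question that these data leave undecided.

*Proof of Theorem 4.* Let $\mathbb F$ be a field of characteristic two with $4T^2\le|\mathbb F|<8T^2$. Let $\phi:\mathbb F\to\{0,1\}$ take each value equally often. A *share* is a tuple $\omega=(x,v_1,\dots,v_T)\in\mathbb F^{T+1}$, and the noise is a pair of shares. The possible laws are indexed by polynomials $P_1,\dots,P_T$ over $\mathbb F$ with $\deg P_t\le2t-2$. Under such a law, the two shares are independent copies of $(x,P_1(x),\dots,P_T(x))$, with $x$ uniform.

Let $l$ be a list of $2t-2$ shares, $1\le t\le T$, and let $\omega$ be one more share. Put $\mathrm{dec}(l,\omega)=\perp$ if two of these $2t-1$ shares have the same $x$. Otherwise interpolate their points $(x,v_t)$ by a polynomial of degree at most $2t-2$, and let $\mathrm{dec}(l,\omega)$ be $\phi$ of its coefficient in degree $2t-2$.

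The states include a state $\star$ and all pairs $(l,a)$, where $a\in\{0,1\}$ is a guess. The initial state is $(\emptyset,0)$. Suppose that the noise in state $(l,a)$ is $(\omega,\omega')$.

- If $\mathrm{dec}(l,\omega)=\mathrm{dec}(l,\omega')\ne\perp$, the reward is $1$ when this bit equals $a$, and $0$ otherwise. The next state is $(l\omega\omega',a')$, where $a'$ is the learner's action, or $\star$ if $t=T$.
- In every other case, the reward is $1$ and the next state is $\star$.

At $\star$, one action stays. The other enters a binary tree whose leaves are the states $(l,a)$. All these moves have reward $1$. The system is communicating, and $\log Y\le CT^2\lambda$.

Let $w(y)$ be the least expected sum of $1-r_t$ before reaching $\star$ from $y$. We show by backward induction on the length of $l$ that $\min_aw(l,a)\le1/2$, for every list $l$. Let $p_0,p_1$ be the probabilities that $\mathrm{dec}(l,\omega)$ equals $0$ and $1$, and suppose $p_0\le p_1$. The guess $1$ loses with probability $p_0^2$. The system avoids $\star$ with probability at most $p_0^2+p_1^2\le1-2p_0^2$. Hence
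$$w(l,1)\le p_0^2+\tfrac12(1-2p_0^2)=\tfrac12.$$
The case $p_1\le p_0$ is symmetric. It follows that $0\le w\le3/2$ everywhere. The function $h=2-w$ satisfies $\bar\Gamma h\equiv1$, so $\rho^*=1$ and the bias span is at most $2$.

Now draw the polynomials independently and uniformly. With probability at least $1/2$, the first $2T$ values of $x$ are distinct. Condition on such values. At step $t$, both decodings then equal $\phi$ of the coefficient of $P_t$ in degree $2t-2$. The guess was fixed after only $2t-2$ evaluations of $P_t$, at points $x_i$. Adding a constant multiple of $\prod_i(X-x_i)$ preserves these evaluations and shifts that coefficient arbitrarily. The coefficient is therefore uniform and independent of the guess.

Each guess is thus wrong with conditional probability $1/2$. Since $\rho^*-r_t\ge0$ always, the expected regret averaged over the polynomials is at least $T/4$. Some choice of polynomials attains this average. □

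## 5 Discussion

For tabular average-reward MDPs, the leading term $\sqrt{HSAT}$ is attained efficiently by Boone and Zhang (2024). Zamir et al. (2026) reduce the lower-order term to $HS^2A$ when $H$ is known. Theorem 2 removes that term from the worst-case expected regret. Asadi et al. (2019) exploit known classes of equivalent transitions, with a bound that remains polynomial in $S$.

For known dynamics driven by unknown noise, the episodic bounds of Wan et al. (2024) and Maran et al. (2026) depend polynomially on the size or effective dimension of the exogenous space. Alharbi et al. (2024) avoid cardinalities for episodic problems with additive disturbances. Pla et al. (2026) remove the noise alphabet for discounted problems with a finite controlled state space and a sampling oracle. Sparse sampling (Kearns et al., 2002) is free of the state space, but it calls a simulator throughout an exponentially large tree. We know of no earlier average-reward regret bound for arbitrary rules on arbitrary state and noise spaces. We also know of no earlier separation of the three regimes in Section 1.2.

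Several of our tools come from earlier work. Limiting the speed of value iteration is due to Jin et al. (2024). Chen et al. (2026) combine it with dyadic differences and quadratic variance corrections under a generative model, and Figure 2 and Lemma 10 are close to their method. Counting transcripts follows the profile argument of Zhang et al. (2024). The holdout check resembles the guess-and-check scheme of Rogers et al. (2020), and naming states by a few samples is sample compression (Littlestone and Warmuth, 1986).

Lemma 13 combines the two-state construction of Jaksch et al. (2010) with grouped feedback as in Chen et al. (2024). Theorem 4 uses the secret sharing scheme of Shamir (1979), in the spirit of the coding examples of Elder (2016).

Our results have some limits. The bounds are in expectation and use known $T$ and $H$ (or $D$). Rewards must be known functions of the state, noise and action, so we do not recover Wan's separate $\sqrt{SAT}$ term for unknown mean rewards. The guarantee of Theorem 1 is statistical, since its planner takes exponential time. Finally, the exponents of $T$ in Corollary 12 are optimal by Theorem 3, but we do not know whether its dependence on $H$ is.

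## References

Meshal Alharbi, Mardavij Roozbehani and Munther Dahleh. Sample efficient reinforcement learning with partial dynamics knowledge. *AAAI*, 2024.

Mahsa Asadi, Mohammad Sadegh Talebi, Hippolyte Bourel and Odalric-Ambrym Maillard. Model-based reinforcement learning exploiting state-action equivalence. *ACML*, 2019.

Peter Auer and Ronald Ortner. Logarithmic online regret bounds for undiscounted reinforcement learning. *Advances in Neural Information Processing Systems 19*, 2007.

Victor Boone and Zihan Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.

Houshuang Chen, Yuchen He and Chihao Zhang. On interpolating experts and multi-armed bandits. *ICML*, 2024.

Zijun Chen, Chenyu Lu and Zihan Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

Sam Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

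Thomas Jaksch, Ronald Ortner and Peter Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

Yujia Jin, Ishani Karmarkar, Aaron Sidford and Jiayi Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.

Michael Kearns, Yishay Mansour and Andrew Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

Nick Littlestone and Manfred Warmuth. Relating data compression and learnability. Manuscript, 1986.

Davide Maran, Davide Salaorni and Marcello Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.

Corentin Pla, Hugo Richard, Marc Abeille and Vianney Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.

Ryan Rogers, Aaron Roth, Adam Smith, Nathan Srebro, Om Thakkar and Blake Woodworth. Guaranteed validity for empirical approaches to adaptive data analysis. *AISTATS*, 2020.

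Adi Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

Jia Wan, Sean Sinclair, Devavrat Shah and Martin Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. Preprint, 2024.

Yijun Wan. UCRL with post-decision state: regret analysis. Report, n.d.

Guy Zamir, Matthew Zurek and Yudong Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

Zihan Zhang, Yuxin Chen, Jason Lee and Simon Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.
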